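# The Worst-Case Price of an Unknown Horizon in Bayes Regret Minimization Is $e$

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that is tuned for a prior is also tuned for a horizon. We determine how much is lost when a single agent, which knows the prior and a cap $N$, must serve all horizons $n \le N$. For rewards in $[0,1]$, the worst-case loss over priors, caps, and numbers of arms is exactly a factor of $e$ in Bayes regret. Randomized restarts of the tuned algorithms attain this factor. Our main result is a matching lower bound for all agents. It holds even when the arms are i.i.d. under the prior and the benchmark is only UCB1 with a tuned confidence width. For any fixed number of arms the factor is strictly below $e$, and for two arms it is at most $2$. Finally, restarts cannot be replaced by a schedule of widths: on some two-armed priors, every schedule, even an adaptive one, loses a factor of $\Omega(N^{1/4})$.

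## 1 Introduction

In a *Bayesian bandit*, an agent pulls arms of a problem instance that is drawn from a known prior. Its *Bayes regret* is the expected reward that it loses by not knowing the instance. Hsu et al. [5] proposed minimizing this quantity by tuning a standard algorithm, such as UCB1 [1], on simulated instances. They obtained several-fold improvements over the theory-suggested confidence widths. They also named a limitation of the approach: the tuning is done for one fixed horizon.

We study how far this limitation can be removed. The designer knows the prior and can simulate any horizon, but does not know when the deployment will stop. The designer would like one agent whose Bayes regret, at every horizon, is close to that of the algorithm tuned for this horizon. UCB1 has only one parameter, so one might expect that it suffices to change this parameter over time, or at least that an unrestricted agent can keep up with the best width. Both expectations are false.

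We make four contributions, all for rewards in $[0,1]$ and horizons up to an arbitrary known cap $N$. First, we observe that the randomized doubling strategy from online bidding [3] turns any family of tuned algorithms into one agent that loses a factor of at most $e$ (Theorem 1). Second, we show that a Bayes-optimal benchmark can be matched within $e-(e-1)/(e^K-1)$ with $K$ arms, and within $2$ with two arms (Theorem 3). The factor $2$ is optimal among deterministic agents (Theorem 8). Third, and mainly, we construct priors with $K$ i.i.d. arms and caps $N$ for which every agent loses a factor of $e-O(K^{-1/5})$ to tuned UCB1 at some horizon (Theorem 7). Finally, we construct two-armed priors on which every schedule of widths loses a factor of $\Omega(N^{1/4})$ (Theorem 9).

## 2 Setting

We write $[n]=\{1,\dots,n\}$. A *problem instance* consists of $K\ge2$ reward distributions on $[0,1]$, with means $\mu_i$ and gaps $\Delta_i=\max_j\mu_j-\mu_i$. It is drawn once from a prior $\mathcal P$. We use the standard table model [8]: given the instance, each arm has an i.i.d. sequence of rewards, and its $s$-th pull reveals the $s$-th entry. Let $T_i(n)$ be the number of pulls of arm $i$ in the first $n$ rounds. The *Bayes regret* of agent $A$ is

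$$R_n(A)=\mathbb E\Big[\sum_{i=1}^K\Delta_iT_i(n)\Big].$$

It is nondecreasing in $n$. We exclude the trivial priors under which a fixed arm is almost surely optimal, so that $R_n(A)>0$.

The algorithm $\mathrm{UCB}(w)$ pulls each arm once, in a fixed order. Then it pulls an arm with the highest *index* $\hat\mu_i+w/\sqrt{T_i}$, where $\hat\mu_i$ is the average observed reward of arm $i$. Our results hold for any tie-breaking rule. We consider two benchmarks that know the horizon,

$$R_n^{\mathrm{ucb}}=\inf_{\gamma\in[0,1]}R_n\big(\mathrm{UCB}(\gamma\sqrt{2\log n})\big),\qquad R_n^*=\min_A R_n(A).$$

The first is the tuned UCB1 of Hsu et al. [5]. The second is the Bayes optimum, which a deterministic agent attains by backward induction.

Our agents may randomize and know both $\mathcal P$ and a cap $N$. They are evaluated at all horizons up to the cap:

$$\rho^{\mathrm{ucb}}(A)=\max_{n\in[N]}\frac{R_n(A)}{R_n^{\mathrm{ucb}}},\qquad \rho^*(A)=\max_{n\in[N]}\frac{R_n(A)}{R_n^*}.$$

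Clearly $\rho^{\mathrm{ucb}}(A)\le\rho^*(A)$. Thus upper bounds are stronger for $\rho^*$ and lower bounds are stronger for $\rho^{\mathrm{ucb}}$.

## 3 Horizon-Free Bayes Regret Minimization

### 3.1 Restarts

Suppose that tuning gives, for each $n\in[N]$, an agent $A_n$ and a bound $r_n\ge R_n(A_n)$. Algorithm 1 runs these agents in phases whose *regret budgets* grow geometrically.

> **Algorithm 1: Randomized restarts.**
> 1. Draw $\xi$ uniformly from $[0,1)$.
> 2. For $j=0,1,\dots$:
>    - Set $b_j=e^{j+\xi}\min_{n}r_n$ and $n_j=\max\{n\in[N]:r_n\le b_j\}$.
>    - Run a fresh copy of $A_{n_j}$ for $n_j$ rounds.

The analysis is the standard one for online bidding [3, Lemma 4].

**Theorem 1.** *The Bayes regret of Algorithm 1 is at most $e\,r_n$ at every horizon $n\in[N]$.*

*Proof.* Fix $n$ and let $k=\min\{j\ge0:b_j\ge r_n\}$. Then $n_k\ge n$, so round $n$ belongs to one of the phases $0,\dots,k$. Given $\xi$, phase $j$ has Bayes regret at most $b_j$, and $\sum_{j\le k}b_j\le b_k\,e/(e-1)$. Since $\log(b_k/r_n)$ is uniform on $[0,1)$,

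$$\mathbb E[b_k]=(e-1)\,r_n.\tag{1}$$

The claim follows. ∎

In particular, if tuning gives $r_n\le\alpha R_n^{\mathrm{ucb}}$ for all $n$, then Algorithm 1 has $\rho^{\mathrm{ucb}}\le\alpha e$. With Bayes-optimal $A_n$ and $r_n=R_n^*$, it has $\rho^*\le e$.

### 3.2 Reusing Rewards

Algorithm 1 discards old rewards. An agent can instead *simulate* a deterministic agent $A$ on the table entries that it has already seen. Before round $t\le n$ it has seen fewer than $n$ entries. Hence an $n$-round simulation of $A$ stops early and *requests* the next unseen entry of some arm.

For a bounded random vector $V\in\mathbb N^K$ that depends on the table, let $c(V)=\mathbb E[\sum_i\Delta_iV_i]$. We say that $V$ *covers* $n$ if some deterministic agent has $T(n)\le V$ coordinatewise, almost surely. In this case $c(V)\ge R_n^*$, and $V$ also covers all shorter horizons.

**Lemma 2.** *Let $V^1,\dots,V^r$ cover $n$. Let $a_1,\dots,a_K\in[r]$ satisfy $\sum_i(a_i-1)<r$. Let $Z_i$ be the $a_i$-th largest of $V_i^1,\dots,V_i^r$. Then $Z$ covers $n$.*

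*Proof.* Simulate the $r$ corresponding agents. In each round $t\le n$, each of them requests an arm. By the pigeonhole principle, some arm $i$ has at least $a_i$ requests. Pull the first such arm. Every agent $j$ that requested it has $V_i^j\ge T_i(t-1)+1$, and so $T_i(t)\le Z_i$. ∎

**Theorem 3.** *For every prior and every $N$, there is an agent with $\rho^*\le e-\frac{e-1}{e^K-1}$. For $K=2$, there is a deterministic agent with $\rho^*\le2$.*

*Proof.* Take horizons $n_0\le n_1\le\cdots$ that reach $N$. Let $V^j$ be the final pull counts of a deterministic Bayes-optimal agent for horizon $n_j$, so that $c(V^j)=R_{n_j}^*$. Our agent always serves the request of the first unfinished simulation. Simulation $k$ is unfinished before any round $t\le n_k$. Therefore

$$R_n(A)\le c\big(\max\nolimits_{j\le k}V^j\big)\quad\text{for all }n\le n_k,\tag{2}$$

where the maximum is coordinatewise.

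*Any $K$.* Choose $n_j$ as in Algorithm 1 with $r_n=R_n^*$. Condition on $\xi$, and define $k$ as in the proof of Theorem 1. Let $V^{(a)}$ be the coordinatewise $a$-th largest of $V^0,\dots,V^k$. Then $\sum_ac(V^{(a)})=\sum_{j\le k}R^*_{n_j}$.

For $a\ge2$ with $(a-1)K\le k$, apply Lemma 2 to the last $(a-1)K+1$ vectors, with all $a_i=a$. This gives $c(V^{(a)})\ge R^*_{n_{k-(a-1)K}}$. So $c(V^{(1)})$ is at most the sum of $R^*_{n_j}\le b_j$ over those $j\le k$ for which $k-j$ is not a positive multiple of $K$. That is,

$$c(V^{(1)})\le b_k\Big(\frac e{e-1}-\frac1{e^K-1}\Big).$$

Now use (1) and (2).

*Two arms.* Choose $n_j=j+1$ and fix $k$. Set $Z^k=V^k$. For $j=k-1,\dots,0$, define

$$Z^j=\big(\max\{V^j_1,Z^{j+1}_1\},\ \min\{V^j_2,Z^{j+1}_2\}\big),\qquad \tilde Z^j=V^j+Z^{j+1}-Z^j.$$

The vector $\tilde Z^j$ has the minimum in its first coordinate and the maximum in its second. By backward induction and Lemma 2, with $(a_1,a_2)=(1,2)$ and $(2,1)$, both $Z^j$ and $\tilde Z^j$ cover $n_j$. Thus $c(\tilde Z^j)\ge R_{n_j}^*=c(V^j)$, and linearity of $c$ gives $c(Z^j)\le c(Z^{j+1})$. It follows that

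$$\mathbb E\big[\Delta_1\max\nolimits_{j\le k}V^j_1\big]\le c(Z^0)\le c(Z^k)=R_{n_k}^*.$$

The same bound holds for arm $2$. We add the two bounds and use (2). ∎

## 4 Lower Bound

In this section, we show that no agent improves on the factor $e$ for all priors. The rewards in our prior have two components.

Rare *shocks* determine the regret. Arms come in levels. A good arm at a higher level is useful for longer, but costs more to find, and the search at one level does not help at another. This forces any agent to solve an online bidding problem.

Tiny *bonuses* barely affect the regret, but they steer UCB1. A suitable width sends it to any chosen level before it has paid for any other.

### 4.1 The Prior

Let $m=\lfloor K^{1/5}\rfloor$, $\delta=1/m$, and $L=m^2$. For $\ell\in[L]$, define

$$d_\ell=\tfrac14e^{\delta(\ell-L)},\qquad t_\ell=Km^{3\ell},\qquad\text{and let}\quad\beta=(\delta d_1/t_L)^2,\qquad U=\lceil K^2/\beta\rceil.$$

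We have $\log(1/\beta)=O(m^2\log m)$ and $K/L\ge m^3$. So there is an absolute constant $K_0$ such that, for all $K\ge K_0$,

$$m\ge15\qquad\text{and}\qquad e^{-K/(4L)}\le\beta.\tag{3}$$

We assume $K\ge K_0$ throughout this section.

Each arm independently draws a uniform *label* $u\in[LU]$. Its *level* is $\ell=\lceil u/U\rceil$. Independently, it is *good* or *bad*, each with probability $1/2$. Its rewards are

$$Y=\tfrac12-d_\ell B+\eta X,$$

where the shock $B\in\{0,1\}$ and the bonus $X$ are independent. We now specify $X$, $B$, and $\eta$, in this order.

**Bonuses.** The bonus is $u/q_\ell$ with probability $q_\ell$ and $0$ otherwise, so its mean is $u$. Let $\bar X(s)$ be the average of the first $s$ bonuses of an arm. Set $q_1=1$ and $s_0=1$. Given $q_1,\dots,q_k$, the strong law of large numbers provides an integer $s_k\ge s_{k-1}$ such that, for every label $u$ of level at most $k$,

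$$\mathbb P\big(|\bar X(s)-u|>\tfrac14\text{ for some }s\ge s_k\big)\le\beta/K.\tag{4}$$

Then set

$$W_k=LU\sqrt{s_k},\qquad S_k=16W_k^2,\qquad q_{k+1}=\frac{\beta}{KS_k}.$$

The $q_k$ are nonincreasing, and all bonuses are at most $X_{\max}=LU/q_L$.

**Shocks.** Let $M=\lceil KS_L/\beta\rceil$. The relevant horizons are $n_k=Mt_k$ for $k\in[L]$, and the cap is $N=n_L$. The shock probability is $1/M$ for a bad arm and $\delta/n_\ell$ for a good arm of level $\ell$. We call $d_\ell$ the *size* of the shock.

**Scale.** Finally, let

$$\eta=\frac{\delta d_1}{N(X_{\max}+W_L)}.\tag{5}$$

All rewards lie in $[0,1]$, and the arms are i.i.d. under the prior.

### 4.2 Analysis

Let $\lambda_i$ be the shock size of arm $i$ times its shock probability. The expected total size of the shocks that agent $A$ receives in $n$ rounds is

$$\Lambda_n(A)=\mathbb E\Big[\sum_i\lambda_iT_i(n)\Big].$$

The analysis has three steps. First, we show that the regret is essentially $\Lambda_n$.

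**Lemma 4.** *For every agent $A$ and $k\in[L]$, we have $\Lambda_{n_k}(A)-3\delta d_k\le R_{n_k}(A)\le\Lambda_{n_k}(A)+\delta d_k$.*

*Proof.* The mean of arm $i$ with label $u_i$ is $\frac12-\lambda_i+\eta u_i$. So $\Delta_i$ differs from $\lambda_i-\min_j\lambda_j$ by at most $\eta LU\le\delta d_1/N$. This gives the upper bound.

For the lower bound, it remains to show that $n_k\mathbb E[\min_j\lambda_j]\le2\delta d_k$. If there is a good arm of level $k$, then $n_k\min_j\lambda_j\le\delta d_k$. By (3), there is no such arm with probability at most $\beta$. That event contributes at most $\beta n_k/M\le\beta t_L\le\delta d_1$. ∎

Second, we show that tuned UCB1 pays only for the level that it needs.

**Lemma 5.** *For every $k\in[L]$, we have $R_{n_k}^{\mathrm{ucb}}\le(1+5\delta)d_k$.*

*Proof.* We use the width $w=\eta W_k$. It is at most $1$, so it corresponds to some $\gamma\in[0,1]$. Call an arm *clean* if its first $n_k$ entries contain no shock. Given the labels, each arm of level $k$ is clean independently with probability at least $(1-\delta)/2$. Consider the following conditions.

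1. The labels are distinct.
2. There is a clean arm of level $k$.
3. Every arm of level at most $k$ has $|\bar X(s)-u|\le1/4$ for all $s\ge s_k$.
4. No arm of level above $k$ has a nonzero bonus in its first $S_k$ entries.
5. No arm has a shock in its first $S_k$ entries.

Each condition fails with probability at most $\beta$. This follows, respectively, from the choice of $U$, from (3), from (4), from the choice of $q_{k+1}$, and from the choice of $M$. Let $F$ be the event that some condition fails, so that $\mathbb P(F)\le5\beta$.

Suppose that $F$ does not occur. An arm with $s$ pulls and no observed shock has index $\frac12+\eta\,(\bar X(s)+W_k/\sqrt s)$. We call the term in parentheses its *score*.

Let $i_*$ be the clean arm of level $k$ with the highest label, and let $u_*$ be this label. The score of $i_*$ is always at least $u_*-\frac14\ge\frac34$. For $s\ge s_k$ this is condition 3, and for $s<s_k$ it holds because $W_k/\sqrt s\ge LU$. The other arms are of three kinds.

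- An arm with a label below $u_*$ has score at most $(u_*-1)+\frac14+\frac14$ after $S_k$ pulls. So it is never pulled again. By condition 5, it causes no shock.
- An arm of level above $k$ has score $\frac14$ after $S_k$ pulls. It is also never pulled again and causes no shock.
- An arm of level $k$ with a label above $u_*$ causes at most one shock. Indeed, after a shock its index is at most $\frac12-d_1/N+\eta(X_{\max}+W_k)<\frac12$ by (5), which is below the index of $i_*$.

List the arms of level $k$ by decreasing label, breaking ties by arm number. Let $J$ be the number of them that precede the first clean one, or the number of all of them if none is clean. Outside $F$, the total shock size is at most $d_kJ$. By comparison with a geometric variable, $\mathbb E[J]\le(1+\delta)/(1-\delta)\le1+3\delta$.

It remains to bound the contribution of $F$. Given the instance and the past, each pull causes a shock with probability at most $1/M$. So the number of received shocks is stochastically dominated by $\mathrm{Bin}(n_k,1/M)$, whose second moment is at most $2t_L^2$. Each shock has size at most $1/4$. By the Cauchy–Schwarz inequality, $F$ contributes at most $\frac14\sqrt{10\beta}\,t_L\le\delta d_1$.

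Hence $\Lambda_{n_k}\le(1+4\delta)d_k$, and Lemma 4 gives the claim. ∎

Third, we show that no single agent can do this at all levels.

**Lemma 6.** *For every agent $A$, there is a $k\in[L]$ with $\Lambda_{n_k}(A)\ge e(1-7\delta)d_k$.*

*Proof.* Let $\theta=\max_k\Lambda_{n_k}(A)/d_k$. We may assume that $\theta\le3$. Let $\tau=mM$. An arm is *certified* once it has been pulled $\tau$ times with no shock in these $\tau$ pulls. Let $x_{k,\ell}$ be the expected number of good arms of level $\ell$ that are certified by round $n_k$. It is nondecreasing in $k$. We derive two constraints on these numbers and then combine them.

*Certification is costly.* We claim that

$$\Lambda_{n_k}(A)\ge(1-\delta)\sum_{\ell}d_\ell\,x_{k,\ell}.\tag{6}$$

Fix an arm $i$ and a level $\ell$. Consider the *ideal run* of $A$, with the same random seed, on the table in which the shocks of arm $i$ are erased. The true run agrees with the ideal run until it receives the first shock of arm $i$. Let $H$ be the event that arm $i$ has level $\ell$ and the ideal run pulls it at least $\tau$ times by round $n_k$. Given the labels, $H$ is independent of the quality and the shocks of arm $i$.

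If arm $i$ has level $\ell$ and is certified by round $n_k$, then $H$ occurs. So arm $i$ contributes at most $\mathbb P(H)/2$ to $x_{k,\ell}$.

On the other hand, suppose that $H$ occurs, arm $i$ is bad, and its first $\tau$ entries contain a shock. Then the true run receives a shock of size $d_\ell$ from arm $i$ by round $n_k$. This has probability at least $(1-e^{-m})\mathbb P(H)/2\ge(1-\delta)\mathbb P(H)/2$. Summing over $i$ and $\ell$ gives (6).

*Certification is necessary.* We claim that

$$\sum_{\ell\ge k}x_{k,\ell}\ge1-4\delta.\tag{7}$$

The probability that some good arm has a shock in its first $\tau$ entries is at most $K\tau\delta/n_1\le\delta$. Suppose that this does not happen, and that no good arm of level at least $k$ is certified by round $n_k$. Then these arms get at most $K\tau\le n_k/2$ pulls in total.

Every other arm has $\lambda_in_k\ge2md_k$. Indeed, for a bad arm,

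$$\lambda_in_k\ge d_1t_k\ge d_k(m^3/e)^k,$$

and for a good arm of level $\ell<k$,

$$\lambda_in_k=\delta d_\ell m^{3(k-\ell)}\ge d_km^2/e.$$

Thus $\sum_i\lambda_iT_i(n_k)\ge md_k$. By Markov's inequality, this has probability at most $\theta/m\le3\delta$. So with probability at least $1-4\delta$, some good arm of level at least $k$ is certified by round $n_k$. This proves (7).

*Combining the constraints.* Constraints (6) and (7) form the linear program of online bidding [3], on a geometric grid. Let $y_{j,\ell}=x_{j,\ell}-x_{j-1,\ell}\ge0$, with $x_{0,\ell}=0$. Define $\nu_k=1/d_k-1/d_{k+1}$ for $k<L$, and $\nu_L=1/d_L$. Then

$$\sum_{k\ge j}\nu_k=\frac1{d_j},\qquad\sum_k\nu_kd_k=(L-1)(1-e^{-\delta})+1\le m+1.$$

We multiply (6) by $\nu_k$ and sum over $k$ to get

$$\theta(m+1)\ge(1-\delta)\sum_{j\le\ell}y_{j,\ell}\,\frac{d_\ell}{d_j}.$$

Since $e^z\ge ez$, we have $d_\ell/d_j=e^{-\delta}e^{\delta(\ell-j+1)}\ge e(1-\delta)\,\delta\,(\ell-j+1)$. Moreover, by (7),

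$$\sum_{j\le\ell}(\ell-j+1)\,y_{j,\ell}=\sum_k\sum_{\ell\ge k}x_{k,\ell}\ge L(1-4\delta).$$

As $\delta L=m$ and $m/(m+1)\ge1-\delta$, we conclude that $\theta\ge e(1-\delta)^3(1-4\delta)\ge e(1-7\delta)$. ∎

By Lemmas 4 and 6, every agent has $R_{n_k}(A)\ge e(1-9\delta)d_k$ for some $k$. Dividing by the bound in Lemma 5 gives the lower bound below. Theorem 1 gives the matching upper bound.

**Theorem 7.** *For every $K\ge K_0$, there are a cap $N$ and a finitely supported prior with $K$ i.i.d. arms such that every agent $A$ satisfies*

$$\rho^*(A)\ge\rho^{\mathrm{ucb}}(A)\ge e\Big(1-\frac{14}{\lfloor K^{1/5}\rfloor}\Big).$$

*Consequently,*

$$\sup_{K,\mathcal P,N}\ \inf_A\rho^{\mathrm{ucb}}(A)=\sup_{K,\mathcal P,N}\ \inf_A\rho^*(A)=e.$$

### 4.3 Discussion

Theorem 7 places no computational limit on the agent and gives it the exact prior. So no simulation budget, policy class, or optimizer can improve the worst-case factor in Theorem 1. The theorem also shows that, in the worst case, competing with one tuned parameter of UCB1 is as hard as competing with the Bayes optimum. By Theorem 3, the growing number of arms in the construction is necessary.

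The construction uses very long horizons, very small widths, and skewed rewards. It does not imply a comparable loss on any particular prior in the experiments of Hsu et al. [5].

## 5 Two-Armed Examples

### 5.1 Deterministic Agents

The factor $2$ in Theorem 3 cannot be improved without randomization. The example is a bandit version of ski rental [7].

**Theorem 8.** *For every $\varepsilon>0$, there are a two-armed Bernoulli prior and a cap such that every deterministic agent has $\rho^*\ge2-\varepsilon$.*

*Proof.* Let $1/a\ge4$ be an integer and $N=2/a$. The means are $(0,1)$ with probability $a$, and $(1,1-a^2)$ otherwise. One pull of arm $1$ reveals the instance and has Bayes regret $a$. Each pull of arm $2$ has Bayes regret at most $a^2$ if arm $2$ is always pulled. So $R_n^*\le\min\{a,na^2\}$.

Let $s\le N$ be the number of initial pulls of arm $2$ that the agent makes when all rewards are $1$. The Bayes regret of the first $s$ rounds is at least $(1-a)\,a^2s\,(1-a^2)^N\ge(1-3a)a^2s$. If $s=N$, this is at least $2(1-3a)R_N^*$. Otherwise, the next round adds at least $a$, and

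$$R_{s+1}(A)\ge(1-3a)\big(a+(s+1)a^2\big)\ge2(1-3a)R_{s+1}^*.$$

Now take $a\le\varepsilon/6$. ∎

### 5.2 Width Schedules

The most direct way to make tuning horizon-free is to let the width vary. A *schedule* pulls each arm once and then, in round $t$, pulls an arm that maximizes $\hat\mu_i+w_t/\sqrt{T_i}$. The width $w_t\ge0$ may depend on $t$, the entire history, the prior, the cap, and a random seed. This includes UCB1 with $\log t$ in place of $\log n$, and any rule that tunes the width online while keeping all observations.

**Theorem 9.** *For every integer $m\ge2$ and $N=2m^4$, there is a prior on two instances with two arms such that every schedule has $\rho^{\mathrm{ucb}}\ge m/11$.*

*Proof.* Let $n_0=2m^2$, $W=3N^{3/2}$, and $D=N(W+2)$. The rewards of the two arms are

$$Y_1=\tfrac12+\eta-\tfrac1{2m}B_1,\qquad Y_2=\tfrac12+\eta DX-\tfrac12B_2,$$

where the bonus $X\sim\mathrm{Ber}(1/m)$ is independent of the shocks and $\eta>0$ is sufficiently small. The two instances are equally likely:

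- In instance I, $B_1\sim\mathrm{Ber}(m^{-2})$ and $B_2=0$.
- In instance II, $B_1=0$ and $B_2\sim\mathrm{Ber}(m^{-4})$.

Let $\Lambda_n$ again be the expected total size of the received shocks. One arm in each instance has no shocks, so $|R_n-\Lambda_n|\le\eta DN$ for all agents and $n\le N$.

*A positive width is good at horizon $n_0$.* Run $\mathrm{UCB}(\eta W)$ on instance I. Before the first bonus, arm $1$ is pulled only when $T_1\le T_2$, because otherwise $W/\sqrt{T_2}-W/\sqrt{T_1}\ge W/(2N^{3/2})>1$. After the first bonus, arm $1$ is never pulled, because $\hat\mu_2\ge\frac12+\eta(W+2)$. So the number of pulls of arm $1$ is at most the position of the first bonus, whose mean is $m$. In instance II, we bound the number of pulls of arm $2$ by $n_0$. This gives

$$\Lambda_{n_0}\le\frac12\Big(\frac1{2m}\cdot\frac m{m^2}+\frac12\cdot\frac{n_0}{m^4}\Big)=\frac3{4m^2}.$$

*Zero width is good at horizon $N$.* For small $\eta$, an arm that has caused a shock has an average reward below $\frac12$. The greedy algorithm never pulls it again, and so it receives at most one shock. In instance II, it pulls arm $2$ a second time only if the first pull had a bonus. Thus

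$$\Lambda_N\le\frac12\Big(\frac1{2m}+\frac12\Big(\frac1{m^4}+\frac1m\Big)\Big)\le\frac{17}{32m}.$$

*No schedule is good at both.* Consider the ideal run of a schedule, with all shocks erased. It is the same in both instances, it is independent of the shocks, and the true run follows it until the first shock.

Suppose first that the ideal run has $T_1(n_0)\ge m^2$ with probability at least $1/2$. The first $m^2$ entries of arm $1$ in instance I contain a shock with probability at least $1-1/e$. Hence

$$\Lambda_{n_0}\ge\frac12\cdot\frac1{2m}\cdot\frac12\,(1-1/e)>0.105\,m\cdot\frac3{4m^2}.$$

Otherwise, with probability at least $\frac12-e^{-m}\ge\frac13$, the ideal run has $T_2(n_0)>m^2$ and has seen a bonus by round $n_0$. From then on $\hat\mu_2>\hat\mu_1$. For any width $w_t\ge0$, arm $1$ can then be pulled only when $T_1<T_2$. Therefore $T_2(N)\ge N/2=m^4$. The first $m^4$ entries of arm $2$ in instance II contain a shock with probability at least $1-1/e$. Hence

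$$\Lambda_N\ge\frac12\cdot\frac12\cdot\frac13\,(1-1/e)>0.099\,m\cdot\frac{17}{32m}.$$

Both constants exceed $1/11$, and none of these bounds depends on $\eta$. The claim follows for sufficiently small $\eta$. ∎

The exponent $1/4$ cannot be raised above $1/2$, for any prior and any $K\le N$. To see this, let $r=\sum_i\mathbb E[\Delta_i]$. All widths agree in the first $K$ rounds, $R_n^{\mathrm{ucb}}\ge r$ for $n\ge K$, and every agent has $R_N\le Nr$. Take the largest $n\le N$ with $R_n^{\mathrm{ucb}}\le\sqrt N\,r$, and a width that is within a factor of $2$ of optimal for it. This constant width has $\rho^{\mathrm{ucb}}\le2\sqrt N$.

## 6 Related Work

Hsu et al. [5] tune confidence and posterior widths for a fixed horizon. Sharma and Suggala [12] bound the number of offline tasks needed for such tuning, also for a fixed horizon. The loss that we study remains even with unlimited offline data.

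The closest bandit work is that of Besson and Kaufmann [2]. They analyze doubling tricks for regret bounds of a given shape, and show for instance that a logarithmic bound is preserved up to a factor of $4$. Their lower bounds apply to specific doubling schemes. We compare with the actual Bayes regret of the tuned algorithm, and our lower bound applies to all agents. Other separations between known and unknown horizons concern the tails of the regret [10] or minimax regret in full-information problems [4, 9].

Sellke and Valiant [11] prove that, with independent arms, Thompson sampling makes at most twice the optimal expected number of suboptimal pulls, without knowing the horizon. Theorem 7 shows that no horizon-free agent has the same guarantee for regret, even with i.i.d. arms.

The constant $e$ comes from online bidding. The randomized strategy is folklore and appears, for example, in the work of Kao et al. [6]. Chrobak et al. [3] proved that it is optimal, using a linear program. Theorem 1 applies that strategy directly, and the last step of Lemma 6 is a version of their duality argument. What is new in Theorem 7 is that a stationary bandit with i.i.d. arms enforces this program on every agent, while one parameter of UCB1 attains the offline optimum. The two-armed part of Theorem 3 uses the familiar exchange of maxima and minima from optimization on lattices [13].

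## 7 Conclusions

We show that the fixed horizon in Bayes regret minimization can be replaced by an arbitrary cap at a worst-case price of exactly $e$. Randomized restarts attain this price, and no agent does better, even against tuned UCB1. Changing only the width over time can be polynomially worse.

Several questions remain. First, our bounds on the distance to $e$ with $K$ arms are far apart, and we do not know the optimal randomized factor for two arms. Second, the exponent for width schedules lies between $1/4$ and $1/2$. Finally, Theorem 1 also applies to tuned Thompson sampling, but we do not know whether $e$ is optimal against that benchmark, or when all rewards are Bernoulli.
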